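# A Short Convergence Proof for the Multilevel Heterogeneous ADMM with Nodal Thresholding for Elliptic Optimal Control Problems with $L^1$-Control Cost

Claude

*Autonomous unpublished manuscript*

**Abstract:** Chen, Song, Chen and Xu proposed a multilevel heterogeneous ADMM (mhADMM) for box-constrained elliptic optimal control problems with $L^1$-control cost. Their main theorem asserts global convergence and an $o(1/k)$ bound on the smallest residual. We give a short, self-contained proof for the iteration that they analyze, in which the $z$-step is the nodal thresholding formula. As in their work, the meshes are regular, quasi-uniform and successively finer, the standard finite element error estimate is assumed, and the mesh sizes and tolerances are summable. The meshes need not be nested, and all parameters $\sigma>0$ and $0<\tau<(1+\sqrt5)/2$ are allowed. The proof applies one contraction lemma twice, on the real line and in $L^2$, and improves the bound to $o(1/k^2)$. For nested meshes, or transfer by $L^2$-projection, we also treat the $z$-step with the consistent mass matrix and, if $\sigma\le\alpha/4$ for the $L^2$-cost weight $\alpha$, the $z$-step in which only the penalty term is lumped.

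**Keywords:** optimal control problems; ADMM; multilevel; contraction; averaged modulus of continuity

**MSC:** 49M41; 49M25; 65K10

## 1. Introduction

An $L^1$ term in the cost produces controls with small support, which is useful for deciding where to place actuators [1]. The model problem of this paper is

$$
\min_{(y,u)\in H_0^1(\Omega)\times L^2(\Omega)}\ \frac12\|y-y_d\|_{L^2}^2+\frac\alpha2\|u\|_{L^2}^2+\beta\|u\|_{L^1}
\quad\text{s.t.}\quad Ly=u+y_r,\quad a\le u\le b. \tag{1}
$$

Here $\Omega\subset\mathbb R^n$, $n=2,3$, is a bounded convex domain with $C^{1,1}$ or polyhedral boundary, $y_d,y_r\in L^2(\Omega)$, $\alpha,\beta>0$ and $a<0<b$. The operator $Ly=-\sum_{i,j}\partial_j(a_{ij}\partial_iy)+c_0y$ is symmetric and uniformly elliptic, with bounded coefficients and $c_0\ge0$.

Stadler [1] solved (1) by a semismooth Newton method, and Wachsmuth and Wachsmuth [2] studied its discretization with nodal quadrature for the $L^1$-norm. Song et al. [3] developed an inexact heterogeneous ADMM on a fixed mesh. For the case without the $L^1$ term, Chen et al. [4] refined the mesh during the iteration. Chen, Song, Chen and Xu [5] combined these ideas in the mhADMM. Their main result is the convergence theorem [5, Theorem 4].

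The argument in [5], the only one known to us, compares four sequences: the exact and inexact iterations, each in function space and on the meshes. It uses two comparison lemmas, a six-term error decomposition and the convergence theorem for the inexact ADMM quoted from [3]. It also needs the constants in the comparison lemmas to be bounded uniformly in $k$, which the induction given there does not show.

We keep the idea of [4,5] that a discrete step is a perturbed step in function space, but we compare the iterates directly with the solution. The contributions are the following.

- One sum-of-squares identity shows that an ADMM step is a strict contraction. No auxiliary sequence and no earlier convergence theorem is needed.
- The same identity, applied pointwise, controls the oscillation of the iterates and hence all interpolation and quadrature errors. This gives the theorem, with $o(1/k^2)$ in place of $o(1/k)$.

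These results concern the thresholding $z$-step used in the analysis of [5], under Assumption 1 and the input conditions of Algorithm 1 below. Two other forms of the $z$-step appear in [5]. We treat them for nested meshes or $L^2$-projection transfer, the second only for $\sigma\le\alpha/4$.

The tools have precedents. Linear convergence of splitting methods under strong convexity and smoothness goes back to Lions and Mercier [6]; for ADMM, see Deng and Yin [7] and Giselsson and Boyd [8]. Nishihara et al. [9] analyzed ADMM as a linear system coupled with monotone maps. The work closest to Lemma 1 is that of Tao [10], who diagonalizes the same linear recurrence and proves convergence for $0<\tau<2$ in finite dimensions by a finite-horizon estimate. Lemma 1 gives an explicit one-step contraction for the smaller range needed here. To measure oscillation, we use the averaged modulus of Sendov and Popov [11] with the familiar device of a geometrically weighted supremum.

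Section 2 states the algorithm and Section 3 proves the theorem. Section 4, which is not needed for that proof, treats the other $z$-steps. Section 5 concludes.

## 2. The Multilevel Heterogeneous ADMM Algorithm

All functions are extended by zero to $\mathbb R^n$, and $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2$. Let $S=L^{-1}:L^2(\Omega)\to H_0^1(\Omega)$, which is self-adjoint on $L^2(\Omega)$, and put
$$y(u)=S(u+y_r),\qquad p(u)=S(y_d-y(u)).$$
Let $\varphi(t)=\beta|t|$ for $t\in[a,b]$, and $\varphi(t)=+\infty$ otherwise. After the splitting $u=z$, the KKT point of (1) satisfies
$$
y^*=y(u^*),\quad p^*=p(u^*),\quad \alpha u^*-p^*+\lambda^*=0,\quad u^*=z^*,\quad \lambda^*\in\partial\varphi(z^*)\ \text{a.e.} \tag{2}
$$

### 2.1. Finite Element Approximation

Consider triangulations with maximal element diameter $h$ of polyhedral domains $\Omega_h\subseteq\Omega$. Let $U_h$ be the space of continuous piecewise linear functions vanishing outside $\Omega_h$. Denote the interior nodes by $x_i$ and the hat functions by $\phi_i$. Let $I_hv=\sum_iv(x_i)\phi_i$, and let $S_h:L^2(\Omega)\to U_h$ be the Galerkin approximation of $S$.

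**Assumption 1.** *The triangulations are regular and quasi-uniform. Each $\Omega_h$ is convex, has its boundary vertices on $\partial\Omega$, and satisfies $|\Omega\setminus\Omega_h|\le Ch^2$. If $\Omega$ is polyhedral, then $\Omega_h=\Omega$. Moreover,*
$$\|(S-S_h)v\|_{H_0^1}\le Ch\|v\|\qquad\text{for all }v\in L^2(\Omega). \tag{3}$$

The mesh conditions are those of [5]. Inequality (3) is the textbook error estimate [12], on which [5] also relies. It holds, for instance, when the $a_{ij}$ are Lipschitz; see also Remark 1.

Put $y_h(u)=S_h(u+y_r)$ and $p_h(u)=S_h(y_d-y_h(u))$. By (3),
$$
\|y_h(u)-y(u)\|_{H_0^1}+\|p_h(u)-p(u)\|_{H_0^1}+h\|\nabla p_h(u)\|\le Ch(1+\|u\|). \tag{4}
$$
With $w_i=\int\phi_i\,dx$, define on $U_h$
$$
f_h(u)=\tfrac12\|y_h(u)-y_d\|^2+\tfrac\alpha2\|u\|^2,\qquad g_h(z)=\sum_iw_i\varphi(z(x_i)).
$$
Replacing $y_d$ and $y_r$ by their $L^2$-projections, as in [5], changes $f_h$ only by a constant. Gradients and subdifferentials are taken in the $L^2$ inner product, so $\nabla f_h(u)=\alpha u-p_h(u)$.

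Define the lumped inner product, with norm $\|\cdot\|_h$, and a self-adjoint operator $N_h$ on $U_h$ by
$$
\langle v,v'\rangle_h=\sum_iw_iv(x_i)v'(x_i)=\langle v+N_hv,v'\rangle .
$$
The mass matrix of an element $T$ has eigenvalues $|T|/(n+1)$ and $|T|/((n+1)(n+2))$. Hence $0\le N_h\le n+1$. For $\xi,z\in U_h$, summing the nodal subgradient inequalities gives
$$
\xi(x_i)\in\partial\varphi(z(x_i))\ \text{ for all }i\quad\Longrightarrow\quad \xi+N_h\xi\in\partial g_h(z). \tag{5}
$$

### 2.2. The mhADMM Algorithm

Let $\Pi_{[a,b]}$ be the projection onto $[a,b]$, and let $\operatorname{soft}(t,\beta)=\operatorname{sgn}(t)\max\{|t|-\beta,0\}$.

**Algorithm 1** (mhADMM; [5, Algorithm 2] with its closed-form $z$-update).

**Input:** $\sigma>0$ and $\tau\in(0,\frac{1+\sqrt5}2)$; mesh sizes $h_1\ge h_2\ge\cdots$ and tolerances $\epsilon_k\ge0$ with $\sum_k(h_k+\epsilon_k)<\infty$; an initial point $z^0,\lambda^0\in U_{h_1}$.

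For $k=0,1,\dots$, set $h=h_{k+1}$, $\tilde z^k=I_hz^k$ and $\tilde\lambda^k=I_h\lambda^k$.

- **Step 1.** Find $u^{k+1}\in U_h$ such that $\delta^{k+1}:=\nabla f_h(u^{k+1})+\tilde\lambda^k+\sigma(u^{k+1}-\tilde z^k)$ satisfies $\|\delta^{k+1}\|\le\epsilon_{k+1}$.
- **Step 2.** Set $z^{k+1}=I_h\,\Pi_{[a,b]}\big(\sigma^{-1}\operatorname{soft}(\sigma u^{k+1}+\tilde\lambda^k,\beta)\big)$.
- **Step 3.** Set $\lambda^{k+1}=\tilde\lambda^k+\tau\sigma(u^{k+1}-z^{k+1})$.

Step 2 minimizes $g_h(z)+\langle\tilde\lambda^k,u^{k+1}-z\rangle_h+\frac\sigma2\|u^{k+1}-z\|_h^2$ over $U_h$. The condition $h_{k+1}\le h_k$ expresses the refinement strategy of [5] and cannot simply be omitted (Remark 2).

The state and adjoint state are $y^k=y_{h_k}(u^k)$ and $p^k=p_{h_k}(u^k)$. The residual of [5] is
$$
R_k=\|\nabla f_{h_k}(u^k)+\tilde\lambda^{k-1}\|^2+\operatorname{dist}^2\big(0,-\tilde\lambda^{k-1}+\partial g_{h_k}(z^k)\big)+\|u^k-z^k\|^2. \tag{6}
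$$

## 3. Convergence Analysis

In all proofs we take $\sigma=1$. Indeed, dividing the cost by $\sigma$ gives a problem of the same form with data $(\sqrt\sigma L,\ y_d/\sqrt\sigma,\ \alpha/\sigma,\ \beta/\sigma)$. The triples $(u^k,z^k,\lambda^k/\sigma)$ are iterates for this problem with penalty $1$ and tolerances $\epsilon_k/\sigma$. Errors and residuals change only by bounded factors.

Put $P(t)=\Pi_{[a,b]}\operatorname{soft}(t,\beta)$. This map is Lipschitz, $P(0)=0$, and $z=P(t)$ if and only if $t-z\in\partial\varphi(z)$.

Let $\mathcal H$ be $\mathbb R$ or $L^2(\Omega)$, and let $Q$ be a bounded self-adjoint operator on $\mathcal H$ with spectrum in $(0,1)$. For $X=(z,\lambda)\in\mathcal H^2$ and $c\in\mathcal H$, define $T_Q(X,c)=(z^+,\lambda^+)$ by
$$
u=Q(z-\lambda+c),\qquad z^+=P(u+\lambda),\qquad \lambda^+=\lambda+\tau(u-z^+). \tag{7}
$$
Write $\|v\|_A^2=\langle Av,v\rangle$ for a positive operator $A$. Since $\tau<2$, the formula
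$$|X|_Q^2=\|z\|_Q^2+\|\lambda\|_{1/\tau-Q/2}^2$$
defines an equivalent norm on $\mathcal H^2$.

**Lemma 1.** *There are $\rho\in(0,1)$ and $C$, depending only on $Q$ and $\tau$, such that*
$$
|T_Q(X,c)-T_Q(X',c')|_Q\le\rho\,|X-X'|_Q+C\|c-c'\|.
$$

**Proof.** The map $T_Q$ is Lipschitz in $c$, so we may take $c=c'$. Let $z,\lambda,u,z^+,\lambda^+$ now denote the differences between the two evaluations of (7). With $m=z-\lambda$ and $r=u-z^+$,
$$u=Qm,\qquad z^+=Qm-r,\qquad \lambda^+=\lambda+\tau r. \tag{8}$$
Monotonicity of $\partial\varphi$ gives $\langle z^+,\lambda+r\rangle\ge0$. Substituting (8) and completing two squares, we obtain
$$
\begin{aligned}
&|(z,\lambda)|_Q^2-|(z^+,\lambda^+)|_Q^2-2\langle z^+,\lambda+r\rangle\\
&\quad=\langle Q\lambda,\lambda+\tau r\rangle+\langle Q(1-Q)m,(1+Q)m-2r\rangle+\big\langle(2-\tau-Q+\tfrac{\tau^2}2Q)r,r\big\rangle\\
&\quad=\big\|\lambda+\tfrac\tau2r\big\|_Q^2+\big\|m-(1+Q)^{-1}r\big\|_{Q(1-Q^2)}^2+\|r\|_{\kappa(Q)}^2=:\Sigma,
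\end{aligned} \tag{9}
$$
where $\kappa(t)=\frac2{1+t}-\tau+\frac{\tau^2t}4$. For $t\ge0$ we have $\frac2{1+t}+\frac{\tau^2(1+t)}4\ge\sqrt2\,\tau$. Therefore
$$\kappa(t)\ge\tau\big(\sqrt2-1-\tfrac\tau4\big)>0,$$
because $\tau/4<0.405<\sqrt2-1$.

All three weights in $\Sigma$ are thus bounded below. So $\Sigma$ controls $\|r\|^2$, and then also $\|m\|^2$ and $\|\lambda\|^2$. Hence $\Sigma\ge\nu|(z,\lambda)|_Q^2$ for some $\nu\in(0,1)$, and $\rho=\sqrt{1-\nu}$ works. $\square$

We use Lemma 1 with
$$q=(1+\alpha)^{-1}\ \text{ on }\mathbb R\qquad\text{and}\qquad Q=(1+\alpha+S^2)^{-1}\ \text{ on }L^2(\Omega).$$
Fix one $\rho$ that is valid for both, and set $\theta=\rho^{1/3}$.

Nodal interpolation between non-nested meshes can increase the $L^2$-norm by a fixed factor. We therefore introduce a seminorm in which it loses only the factor $\theta^{-1}$. For a continuous function $v$ on $\mathbb R^n$ that vanishes outside $\Omega$, put
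$$
\omega_tv(x)=\max_{x',x''\in B(x,t)}|v(x')-v(x'')|,\qquad [v]_h=\sup_{j=1,2,\dots}\theta^j\|\omega_{jh}v\|,
$$
where $B(x,t)$ is the closed ball. If $v$ takes values in $\mathbb R^2$, differences are measured in $|\cdot|_q$. Note that $[v]_h$ is nondecreasing in $h$.

**Lemma 2.** *Under Assumption 1, the following hold for all sufficiently small $h$, with $C$ independent of $h$ and $v$.*

*(a) For every $v$ as above, $[I_hv]_h\le\theta^{-1}[v]_h$ and $\|v-I_hv\|\le C[v]_h$.*

*(b) For $v\in U_h$, $[v]_h\le Ch\|\nabla v\|\le C\|v\|$.*

*(c) For $v\in U_h$, $\|N_hv\|\le C[v]_h$.*

**Proof.** (a) Each value $I_hv(x)$ is a convex combination of values of $v$ in $B(x,h)$. This is clear on $\overline{\Omega}_h$ and outside $\Omega$. At the remaining points $I_hv(x)=0$, and $B(x,h)$ meets $\partial\Omega$, where $v=0$. Indeed, the convex set $\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>h\}$ misses $\partial\Omega_h$ and, for small $h$, meets $\Omega_h$, so it lies in $\Omega_h$. It follows that, pointwise,
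$$\omega_{jh}(I_hv)\le\omega_{(j+1)h}v,\qquad |v-I_hv|\le\omega_hv .$$
These two inequalities give (a).

(b) An element meeting $B(x,jh)$ lies in $B(x,(j+1)h)$ and has volume at least $h^n/C$, and $\nabla v$ is constant on it. Hence
$$
(\omega_{jh}v(x))^2\le C(jh)^2h^{-n}\int_{B(x,(j+1)h)}|\nabla v|^2 .
$$
Integration in $x$ gives $\|\omega_{jh}v\|\le Cj^{1+n/2}h\|\nabla v\|$, and $\theta^jj^{1+n/2}$ is bounded. The second inequality is the usual inverse estimate.

(c) For $v'\in U_h$,
$$
\langle N_hv,v'\rangle=\sum_iv'(x_i)\int(v(x_i)-v)\phi_i\,dx\le\|\omega_hv\|\,\big\|I_h|v'|\big\|.
$$
Finally, $\big\|I_h|v'|\big\|\le\|v'\|_h\le\sqrt{n+2}\,\|v'\|$. $\square$

**Theorem 1.** *Under Assumption 1, every sequence generated by Algorithm 1 satisfies*
$$
\sum_{k\ge1}\Big(\|u^k-u^*\|+\|z^k-z^*\|+\|\lambda^k-\lambda^*\|+\|y^k-y^*\|_{H_0^1}+\|p^k-p^*\|_{H_0^1}+\sqrt{R_k}\Big)<\infty .
$$
*In particular, all five errors tend to zero. Moreover,*
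$$
\min_{1\le i\le k}R_i\le\frac{\bar C}{k^2}\le\frac{\bar C}{k}\quad(k\ge1),\qquad \lim_{k\to\infty}k^2\min_{1\le i\le k}R_i=0. \tag{10}
$$
*For fixed problem data, parameters, meshes and tolerances, $\bar C$ depends only on the initial point and the optimal solution.*

Norms over $\Omega$ dominate norms over $\Omega_{h_k}$, so these conclusions contain those of [5, Theorem 4].

**Proof.** Write $X^k=(z^k,\lambda^k)$, $\tilde X^k=(\tilde z^k,\tilde\lambda^k)$ and $X^*=(z^*,\lambda^*)$, and put
$$
e_k=|X^k-X^*|_Q,\qquad d_k=[X^k]_{h_k},\qquad \gamma_k=\epsilon_k+h_k(1+\|u^k\|).
$$
Let $h=h_{k+1}$ with $k\ge k_0$, where $k_0$ is large enough for $h$ to be small. The index $k_0$ and the constants $C$ do not depend on $k$ or on the iterates.

*Two descriptions of one step.* Set $s=p^{k+1}+\delta^{k+1}\in U_h$ and $c=s+S^2u^{k+1}$. Step 1 says that
$$u^{k+1}=q(\tilde z^k-\tilde\lambda^k+s)=Q(\tilde z^k-\tilde\lambda^k+c).$$
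Hence, with $T_q$ applied pointwise,
$$
X^{k+1}=I_hY,\qquad Y=T_q(\tilde X^k,s)=T_Q(\tilde X^k,c). \tag{11}
$$
The function $Y$ is continuous and vanishes outside $\Omega$, since $T_q(0,0)=0$.

Put $c^*=p(0)$, so that $p(u)=c^*-S^2u$. By (2), $u^*=Q(z^*-\lambda^*+c^*)$ and $X^*=T_Q(X^*,c^*)$. Also $c-c^*=\delta^{k+1}+p_h(u^{k+1})-p(u^{k+1})$. Thus (4) and Lemma 2(b) give
$$[s]_h+\|c-c^*\|\le C\gamma_{k+1}.$$
Since $h\le h_k$, Lemma 2(a) gives
$$[\tilde X^k]_h\le\theta^{-1}d_k,\qquad |\tilde X^k-X^*|_Q\le e_k+Cd_k.$$

*Two contractions.* Lemma 1 on $\mathbb R$ gives $\omega_tY\le\rho\,\omega_t\tilde X^k+C\omega_ts$ pointwise. Hence $[Y]_h\le\theta^2d_k+C\gamma_{k+1}$, and by (11) and Lemma 2(a),
$$d_{k+1}\le\theta d_k+C\gamma_{k+1}.$$
Lemma 2(a) and Lemma 1 on $L^2(\Omega)$ give
$$e_{k+1}\le|Y-X^*|_Q+C[Y]_h\le\rho e_k+Cd_k+C\gamma_{k+1}.$$
Set $E_k=e_k+Kd_k$ with a sufficiently large constant $K$. These two inequalities and the formulas for $u^{k+1}$ and $u^*$ yield, for some $\rho_1<1$,
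$$
E_{k+1}\le\rho_1E_k+C\gamma_{k+1},\qquad \|u^{k+1}-u^*\|+|\tilde X^k-X^*|_Q\le C(E_k+\gamma_{k+1}). \tag{12}
$$

*Summability.* By (12), $\gamma_{k+1}\le\epsilon_{k+1}+Ch(1+E_k+\gamma_{k+1})$. As $h$ is small, it follows that, for some $\rho_2<1$,
$$
\gamma_{k+1}\le2\epsilon_{k+1}+Ch_{k+1}(1+E_k),\qquad E_{k+1}\le\rho_2E_k+C(h_{k+1}+\epsilon_{k+1}). \tag{13}
$$
Therefore $E_k$, $\gamma_k$ and $\|u^k-u^*\|$ are summable. So are the state and adjoint errors, which by (4) are at most $C(\gamma_k+\|u^k-u^*\|)$.

*Residuals.* Let $r=u^{k+1}-z^{k+1}$ and $\xi=\tilde\lambda^k+r$. Step 2 says that $\xi(x_i)\in\partial\varphi(z^{k+1}(x_i))$ for all $i$. By Step 1 and (5),
$$
\nabla f_h(u^{k+1})+\tilde\lambda^k=\delta^{k+1}-(u^{k+1}-\tilde z^k),\qquad r+N_h\xi\in-\tilde\lambda^k+\partial g_h(z^{k+1}). \tag{14}
$$
Lemma 2 gives $\|N_h\xi\|\le C(d_k+\|r\|)$. Since $u^*=z^*$, (6), (12) and (14) imply $\sqrt{R_{k+1}}\le C(E_k+\gamma_{k+1})$.

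The first $k_0$ iterates are Lipschitz functions of $X^0$ and of the bounded errors $\delta^1,\dots,\delta^{k_0}$, in fixed finite-dimensional spaces. Moreover, (14) holds for all $k$. Hence $\sum_k\sqrt{R_k}\le B$ for a constant $B$ with the stated dependence. Finally,
$$
k\min_{i\le k}\sqrt{R_i}\le B,\qquad \frac k2\min_{i\le k}\sqrt{R_i}\le\sum_{i>k/2}\sqrt{R_i}\to0,
$$
which proves (10) with $\bar C=B^2$. $\square$

**Remark 1.** The five errors tend to zero even without (3). The operator $S:L^2\to H_0^1$ is compact and the Galerkin projections converge strongly, so $\eta_k:=h_k+\|S-S_{h_k}\|_{L^2\to H_0^1}\to0$. The proof gives (13) with $\eta_k$ in place of $h_k$, both there and in the definition of $\gamma_k$, and convergence follows.

**Remark 2.** The theorem fails if arbitrary coarsening is allowed. Take $\epsilon_k>0$ and uniform dyadic meshes of a square, with a common interior node $x_0$. Fix $X^{k-1}$ and the mesh of step $k+1$. Choose $\delta^k=\epsilon_k\phi/\|\phi\|$, where $\phi\in U_{h_k}$ is the hat function at $x_0$.

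As $h_k\to0$, the value $\delta^k(x_0)$ grows like $h_k^{-1}$, whereas $|p^k(x_0)|\le Ch_k^{-1/3}\|p^k\|_{L^6}\le Ch_k^{-1/3}$. So $u^k(x_0)$ and $\lambda^k(x_0)$ tend to infinity, and hence so does $\|\tilde\lambda^k\|$. By Step 3, $\|u^{k+1}\|+\|\lambda^{k+1}\|$ can be made arbitrarily large. Doing this at every second step gives unbounded iterates with $\sum_kh_k<\infty$.

## 4. Other Discretizations of the $z$-Subproblem

In [5], the $z$-subproblem is also written as
$$
z^{k+1}=\arg\min_{z\in U_h}\ g_h(z)+\langle\tilde\lambda^k,u^{k+1}-z\rangle+\frac\sigma2\|u^{k+1}-z\|_{1+N}^2 . \tag{15}
$$
The display in [5, Algorithm 2] has $N=0$, and the matrix form [5, Algorithm 3] has $N=N_h$. In general, neither minimizer equals the thresholding formula used in the convergence analysis of [5].

Identity (9) also applies to these steps when the iterates are transferred by the $L^2$-projection $\pi_h$ onto $U_h$. For nested spaces $U_{h_k}\subseteq U_{h_{k+1}}$, this transfer coincides with nodal interpolation.

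**Proposition 1.** *Let Assumption 1 hold. In Algorithm 1, use $\tilde X^k=\pi_{h_{k+1}}X^k$ and replace Step 2 by (15). The conclusions of Theorem 1 hold if (a) $N=0$, or (b) $N=N_h$ and $\sigma\le\alpha/4$.*

**Proof.** We keep the notation of the previous proof and first construct a reference pair in $U_h^2$. Put
$$\psi(t)=\Pi_{[a,b]}(\operatorname{soft}(t,\beta)/\alpha),\qquad \Psi(t)=(\psi(t),\,t-\alpha\psi(t)).$$
The map $\Psi$ is Lipschitz, vanishes at $0$ and takes values in the graph of $\partial\varphi$. By (2), $X^*=\Psi(p^*)$. Define
$$(z_h,\xi_h)=I_h\Psi(p_h(u^*)),\qquad \lambda_h=\xi_h+N_h\xi_h,\qquad X_h=(z_h,\lambda_h).$$
By (4), (5) and Lemma 2, $\lambda_h\in\partial g_h(z_h)$ and $|X_h-X^*|_Q\le Ch$.

Now set
$$
u=u^{k+1}-z_h,\quad \lambda=\tilde\lambda^k-\lambda_h,\quad z=\lambda+Q^{-1}u,\quad (z^+,\lambda^+)=X^{k+1}-X_h .
$$
Then (8) and (9) hold with $r=u^{k+1}-z^{k+1}$. Moreover,
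$$z-(\tilde z^k-z_h)=c+z_h-\lambda_h-Q^{-1}z_h .$$
The right-hand side vanishes when $(c,X_h)$ is replaced by $(c^*,X^*)$, so its norm is at most $C\gamma_{k+1}$.

The optimality condition of (15) is $\tilde\lambda^k+r+Nr\in\partial g_h(z^{k+1})$. Monotonicity of $\partial g_h$ gives
$$
\langle z^+,\lambda+r\rangle\ge-\langle u-r,Nr\rangle\ge-\tfrac14\langle Nu,u\rangle .
$$
In case (a), the right-hand side is zero. In case (b), it is at least $-\|u\|^2$, since $N_h\le4$. In that case the scaling gives $\alpha\ge4$, so $Q\le\frac15$. As $\kappa$ decreases on $[0,\frac15]$, we have $\kappa(Q)\ge\frac53-\tau+\frac{\tau^2}{20}>\frac16$. The Cauchy–Schwarz inequality then yields
$$
\|u\|^2=\big\|Q\big(m-(1+Q)^{-1}r\big)+Q(1+Q)^{-1}r\big\|^2\le\Big(\frac5{24}+\frac16\Big)\Sigma=\frac38\Sigma .
$$
In both cases, (9) gives $|(z,\lambda)|_Q^2-|(z^+,\lambda^+)|_Q^2\ge\Sigma/4$. Hence, for some $\rho'<1$,
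$$e_{k+1}\le\rho'|\tilde X^k-X_h|_Q+C\gamma_{k+1}.$$

The projection $\pi_h$ commutes with $(1+\alpha+S_h^2)^{-1}$, which differs from $Q$ by $O(h)$ in operator norm. Therefore
$$|\tilde X^k-X_h|_Q=|\pi_h(X^k-X_h)|_Q\le(1+Ch)e_k+Ch .$$
So (12) holds for large $k$ with $E_k=e_k$. The rest of the proof of Theorem 1 applies, with $r+Nr$ in place of $r+N_h\xi$ in (14). $\square$

## 5. Conclusions

Under Assumption 1, with successively finer meshes and summable mesh sizes and tolerances, the convergence of the mhADMM with nodal thresholding follows from one contraction used twice. On the real line it bounds the oscillation of the iterates, and in $L^2$ it bounds their distance from the solution. The errors are summable and the smallest residual is $o(1/k^2)$, throughout the parameter range of [5].

For the steps (15), our results are narrower. We do not treat nodal transfer between non-nested meshes. We also do not treat $N=N_h$ with $\sigma>\alpha/4$, a range that includes the value $\sigma=\alpha$ used in the experiments of [5].
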